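# Coalition-Proof Equilibria in Quantitative Reachability Games: From Finite Memory to Second-Order Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a quantitative reachability game, several players move a token on a finite graph, and each minimizes the number of steps before his target set is visited. Good and bad Nash equilibria often coexist. Coalition-proof Nash equilibria (CPNEs) are a classical way to discard the bad ones: no group of players should be able to reach a better agreement that is itself self-enforcing. The notion has two standard versions. Under *strict domination* every member of the group must gain. Under *weak domination* one member must gain and none may lose.

We show that, for pure strategies, the two versions are very far apart. Under strict domination, the existence, threshold, social welfare and Pareto optimality problems for CPNEs are decidable, and finite memory suffices. Under weak domination, each of them is recursively equivalent to true second-order arithmetic, and is already $\Sigma^1_1$-hard with 32 players. In both versions, deciding whether some CPNE visits all target sets is complete for alternating exponential time with polynomially many alternations.

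**Keywords:** multiplayer games played on graphs · quantitative reachability · relevant equilibria · coalition-proofness · analytical hierarchy

## 1 Introduction

*Multiplayer games played on graphs* describe reactive systems whose components pursue their own goals. *Quantitative reachability games* are among the simplest of them. The graph is finite, the players move in turn with perfect information, every edge takes one unit of time, and everybody wants to visit his target set early.

Such a game always has a Nash equilibrium (NE), but an NE may serve nobody while another one serves several players. Brihaye, Bruyère, Goeminne and Thomasset [5] therefore asked for *relevant* equilibria: those that meet given thresholds, have a high social welfare, or are Pareto optimal.

The same difficulty arises inside every group of players. Even in a Pareto optimal NE, two players may be stuck in a bad equilibrium of the game that the others leave to them. Bernheim, Peleg and Whinston [1] introduced *coalition-proof Nash equilibria* to apply the selection at every scale. No coalition may have an improving deviation that resists the deviations of its own subcoalitions, and so on recursively.

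An improvement for a coalition can be understood in two ways [12, 16]. The definition in [1] uses *strict domination*. *Weak domination* is the componentwise order by which Pareto optimality is defined in [5]. The two differ only in the treatment of ties.

**Contributions.** We determine the decidability status of the three problems of [5] for CPNEs in pure strategies (Table 1).

*(i)* Under weak domination, even the existence of a CPNE is as hard as second-order arithmetic. Each additional player contributes one level of the analytical hierarchy, up to an additive constant. One particular 34-player game has a CPNE if and only if some set of integers is not constructible.

*(ii)* Under strict domination, the three problems are decidable for any number of players, and finite memory suffices.

*(iii)* For both dominations, we characterize the outcomes of self-enforcing profiles by a labeling.

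*(iv)* For both dominations, the existence of a CPNE that visits all target sets is AEXP(poly)-complete. This is the class of alternating exponential time with polynomially many alternations.

**Table 1.** Complexity and memory results for CPNEs

| | Strict domination | Weak domination |
|---|---|---|
| Existence, Problems 1–3 | decidable | equivalent to second-order arithmetic |
| The same, $k$ players | decidable | in $\Sigma^1_k$; $\Sigma^1_{k-31}$-hard for even $k\ge 32$ |
| Strategies needed | finite memory | possibly non-computable |
| All targets visited | AEXP(poly)-complete | AEXP(poly)-complete |

Our decision procedure for *(ii)* comes with no complexity bound. We do not treat subgame perfect versions of coalition-proofness.

**Related work.** The problems of [5] lie in $\Sigma^P_2$ for NEs and are PSPACE-complete for subgame perfect equilibria [4, 5]. Our labeling extends the $\lambda$-consistent plays of these two papers, and the removal of cycles is taken from [5]. Rational synthesis for the same objectives is studied in [7]. Our finite-memory proof uses truncation and compactness, as in [8], and well-quasi-orders, as in [6].

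Regarding coalitions, the core of concurrent games is studied in [9], where CPNEs are mentioned but not analyzed. For win/lose LTL objectives, coalition-proofness can be written in Strategy Logic [14] and is thus decidable. We know of no earlier decidability or undecidability result for CPNEs in quantitative games on graphs.

Regarding undecidability, results for NEs are known in the presence of chance [17], of concurrent mixed moves [2], or of energy objectives [3]. None of these features is used here. We compare depths in different branches of a tree, as the equal-level predicate does in monadic logic. Querying a relation twice through two copies is also a known device; see [10, Lemma 3.10].

**Structure of the paper.** Section 2 defines the games and the problems. Section 3 concerns existence under weak domination. Section 4 presents the characterization, the algorithms and the resulting classification. Complete proofs are in the appendices.

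## 2 Preliminaries and studied problems

**Arena, game and strategies.** An *arena* consists of a finite set $\Pi$ of players, a finite graph $(V,E)$ in which every vertex has a successor, and an owner in $\Pi$ for each vertex. A *sink* is a vertex whose only outgoing edge is a loop.

Fix an initial vertex $v_0$. *Plays* and *histories* are the infinite and the finite paths from $v_0$. We write $|h|$ for the number of edges of $h$, and $g\sqsubseteq h$ if $g$ is a prefix of $h$. The owner of a history is the owner of its last vertex.

A *profile* $\sigma$ maps each history to a successor of its last vertex. Its restriction $\sigma_i$ to the histories owned by $i$ is the strategy of player $i$. A profile has *memory* $M$ if it is computed by a machine with $M$ states that reads the history.

A *profile at $h$* is defined only on the histories extending $h$. Its *outcome* is the play that begins with $h$ and then follows the profile. We write $\sigma|_h$ for the restriction of $\sigma$ to these histories.

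A *coalition* is a nonempty set $J\subseteq\Pi$. A *$J$-deviation* of $\sigma$ is a profile $\tau$ with $\tau_i=\sigma_i$ for all $i\notin J$.

**Quantitative reachability games.** Each player $i$ has a target set $F_i\subseteq V$. His cost $\mathrm{Cost}_i(\rho)$ is the first position at which $\rho$ is in $F_i$, or $+\infty$ if there is none. The cost of a profile is the cost of its outcome, always counted from $v_0$. The set $\mathrm{Visit}(h)$ contains the players whose target set is met by $h$.

A *vector* is an element of $(\mathbb N\cup\{+\infty\})^\Pi$. Vectors are ordered componentwise, and $c\wedge n$ has entries $\min(c_i,n)$.

**Solution concepts.** The relation $d\prec_J c$ has one of two meanings.

- *Strict domination:* $d_i<c_i$ for all $i\in J$.
- *Weak domination:* $d_i\le c_i$ for all $i\in J$, and $d_i<c_i$ for some $i\in J$.

A statement that names neither holds for both. We often use that $d\prec_Jc$ implies $d\prec_Jc'$ whenever $c\le c'$ on $J$.

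**Definition 1.** The following notions are defined by induction on the size of the coalitions, for profiles at any history.

- An *objection of $J$ to $c$ at $\sigma$* is a $J$-stable $J$-deviation $\tau$ of $\sigma$ with $\mathrm{Cost}(\tau)\prec_Jc$.
- The profile $\sigma$ *defends $c$ for $C$* if no coalition $J\subsetneq C$ has an objection to $c$ at $\sigma$.
- The profile $\sigma$ is *$C$-stable* if it defends $\mathrm{Cost}(\sigma)$ for $C$.

**Definition 2 (CPNE).** A profile $\sigma$ is a *CPNE* if it is $\Pi$-stable and $\Pi$ has no objection to $\mathrm{Cost}(\sigma)$ at $\sigma$.

This is the definition of [1] with the recursion unfolded: $C$-stable means self-enforcing in the game left to $C$ by the other players. With at least two players, $\Pi$-stable profiles are NEs, and with exactly two the converse holds.

**Studied problems.** The *social welfare* of a play is the pair formed by the number of its finite costs and their sum. We write $(k,c)\succeq(k',c')$ if $k>k'$, or if $k=k'$ and $c\le c'$. Each problem takes a game as input. The first three are those of [5].

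**Problem 1 (Threshold).** Given a vector $y$, is there a CPNE of cost at most $y$?

**Problem 2 (Social welfare).** Given $(k,c)\in\mathbb N^2$, is there a CPNE with social welfare $\succeq(k,c)$?

**Problem 3 (Pareto optimality).** Is there a CPNE whose cost is minimal among the costs of all plays?

**Problem 4 (Full visit).** Is there a CPNE whose outcome visits every target set?

The *existence problem* is Problem 1 with all thresholds equal to $+\infty$.

*Remark 1.* Vectors admit no infinite decreasing chain. So below the cost of any $\Pi$-stable profile lies a cost that is minimal among those of $\Pi$-stable profiles. A $\Pi$-stable profile with such a cost is a CPNE. Moreover, each of the four requirements is preserved when a play is replaced by one of smaller cost. Hence "CPNE" may be replaced by "$\Pi$-stable profile" in all four problems.

*Example 1.* Player 1 moves either to a sink in $F_3$ or to a vertex of player 2. Player 2 moves either to that sink or to a sink in $F_1\cap F_2$. If both choose the sink in $F_3$, we get an NE with the Pareto optimal cost $(+\infty,+\infty,1)$. It is not a CPNE, because $\{1,2\}$ has an objection.

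Now let player 3, with $F_3=\emptyset$, choose between a sink in $F_1$ and another sink in $F_2$. Under strict domination both choices are CPNEs. Under weak domination neither is, since player 3 and the unserved player have an objection.

## 3 Existence problems

Under weak domination a CPNE may fail to exist. The next theorem shows that its existence can express any statement about integers and sets of integers.

**Theorem 1.** *Consider weak domination. From a $\Sigma^1_n$ sentence $\Phi$ with $n$ odd, one can compute a quantitative reachability game with $n+31$ players that has a CPNE if and only if $\Phi$ is true. Every CPNE of this game has a Pareto optimal cost.*

The game forces successive objections to come from a fixed decreasing chain of coalitions. One player leaves at each step. His strategy is then frozen, and it serves as the value of a quantified set.

The last coalitions compare arrival times in different branches of the game. Their members pay $+\infty$ until then, and weak domination lets them join all earlier objections without gaining. As a result, nothing bounds the times they can compare.

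**Corollary 1.** *Consider weak domination.*

1. *Some game with 32 players has a CPNE but no computable CPNE.*
2. *Some game with 34 players has a CPNE if and only if there is a non-constructible set of integers. If ZFC is consistent, it neither proves nor refutes that this game has a CPNE.*

## 4 Solving decision problems

### 4.1 Consistent plays

In [4, 5], a label bounds the cost that the owner of a vertex accepts. For coalitions, a label has to be a set of vectors.

**Definition 3.** Let $\sigma$ be a profile at $h$ and $C$ a coalition. For $g\sqsupseteq h$, let $\Lambda^\sigma_C(g)$ be the set of vectors defended for $C$ by some $C$-deviation of $\sigma|_g$. A play $\rho$ extending $h$ is *$(\sigma,C)$-consistent* if

- after $h$, the players outside $C$ move according to $\sigma$, and
- $\mathrm{Cost}(\rho)\in\Lambda^\sigma_C(g)$ for every prefix $g\sqsupseteq h$ of $\rho$.

Labels are downward closed. They are also *shift invariant*. For $\rho$ extending $g$, whether $\mathrm{Cost}(\rho)\in\Lambda^\sigma_C(g)$ depends only on the last vertex of $g$, on $\mathrm{Visit}(g)$, on the behavior of $\sigma$ after $g$, and on the remaining costs $\mathrm{Cost}_i(\rho)-|g|$ for $i\notin\mathrm{Visit}(g)$. Indeed, only costs of plays extending $g$ are ever compared.

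### 4.2 Characterization

A chain of objections may jump back and forth between branches of the game. The next lemma shows that these jumps can be ignored.

**Lemma 1.** *Let $\tau$ be a profile at a history $h$ owned by $i$. The following are equivalent:*

1. *$\tau$ does not defend $c$ for $C$;*
2. *for some successor $v$ and some coalition $J\subsetneq C$, with $v=\tau(h)$ or $i\in J$, the coalition $J$ has an objection to $c$ at $\tau|_{hv}$.*

**Theorem 2 (Characterization).** *Let $\sigma$ be a profile at $h$. A play is the outcome of a $C$-stable $C$-deviation of $\sigma$ if and only if it is $(\sigma,C)$-consistent.*

### 4.3 Sufficiency of short outcomes and of finite memory

**Corollary 2.** *Let $\sigma$ have memory $M$. If $\sigma$ has a $C$-stable $C$-deviation of cost $c$, then it has one of cost $c'\le c$ whose finite entries are at most $|\Pi||V|M$.*

Every profile is a $\Pi$-deviation of a positional one, so for $C=\Pi$ the bound is $|\Pi||V|$.

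**Lemma 2.** *Suppose that $c_i\le n$ for all $i\in J$. Whether $J$ has an objection to $c$ at $\sigma$ depends only on the moves of $\sigma$ at histories of length less than $n$, and can be computed from them.*

The difficult case is that of infinite costs. There the two dominations behave differently.

**Proposition 1.** *Consider strict domination. For every $\Pi$-stable profile $\sigma$, there is a finite-memory $\Pi$-stable profile $\sigma'$ with $\mathrm{Cost}(\sigma')\le\mathrm{Cost}(\sigma)$.*

The idea is that, along any play, only finitely many labels restrict the coalitions that could still produce this play. Each of these labels is secured by a finite part of $\sigma$. We cut $\sigma$ into finite pieces containing those parts, and then reuse finitely many pieces.

### 4.4 Algorithms

Under strict domination, we solve Problem 1 by running two searches in parallel. The first enumerates finite-memory profiles and tests them. The second looks for a depth at which every profile has already failed. Proposition 1 and König's lemma ensure that one of them succeeds. Problems 2 and 3 reduce to finitely many instances of Problem 1.

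For Problem 4, Corollary 2 and Lemma 2 let us evaluate Definition 1 on a tree of polynomial depth.

### 4.5 Results

**Theorem 3.** *For quantitative reachability games:*

1. *Under strict domination, the existence problem and Problems 1–3 are decidable.*
2. *Under weak domination, each of them is many-one equivalent to the set of true sentences of second-order arithmetic. With $k$ players they belong to $\Sigma^1_k$, and they are $\Sigma^1_{k-31}$-hard for even $k\ge32$.*
3. *Under both dominations, Problem 4 is AEXP(poly)-complete.*

**Theorem 4.** *Under strict domination, every positive instance of Problems 1–4 is witnessed by a finite-memory CPNE.*

## References

1. B. D. Bernheim, B. Peleg, M. D. Whinston. Coalition-proof Nash equilibria I. Concepts. *J. Economic Theory* 42, 1987.
2. P. Bouyer, N. Markey, D. Stan. Mixed Nash equilibria in concurrent terminal-reward games. FSTTCS 2014.
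3. L. Brice, J.-F. Raskin, M. van den Bogaard. Rational verification and checking for Nash and subgame-perfect equilibria in graph games. arXiv:2301.12913.
4. T. Brihaye, V. Bruyère, A. Goeminne, J.-F. Raskin, M. van den Bogaard. The complexity of subgame perfect equilibria in quantitative reachability games. *LMCS* 16(4), 2020.
5. T. Brihaye, V. Bruyère, A. Goeminne, N. Thomasset. On relevant equilibria in reachability games. arXiv:1907.05481.
6. T. Brihaye, V. Bruyère, N. Meunier, J.-F. Raskin. Weak subgame perfect equilibria and their application to quantitative reachability. CSL 2015.
7. V. Bruyère, C. Grandmont, J.-F. Raskin. As soon as possible but rationally. arXiv:2403.00399.
8. D. Fudenberg, D. Levine. Subgame-perfect equilibria of finite- and infinite-horizon games. *J. Economic Theory* 31, 1983.
9. J. Gutierrez, S. Kowara, S. Kraus, T. Steeples, M. Wooldridge. Cooperative concurrent games. arXiv:2301.06157.
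10. M. Hannula, J. Kontinen, M. Lück, J. Virtema. On quantified propositional logics and the exponential time hierarchy. GandALF 2016, arXiv:1609.04097.
11. T. Jech. *Set Theory*, third edition. Springer, 2003.
12. H. Konishi, M. Le Breton, S. Weber. On coalition-proof Nash equilibria in common agency games. *J. Economic Theory* 85, 1999.
13. M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
14. F. Mogavero, A. Murano, G. Perelli, M. Y. Vardi. Reasoning about strategies: on the model-checking problem. *ACM TOCL* 15(4), 2014.
15. H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.
16. R. Shinohara. Coalition-proofness and dominance relations. *Economics Letters* 89, 2005.
17. M. Ummels, D. Wojtczak. The complexity of Nash equilibria in stochastic multiplayer games. *LMCS* 7(3), 2011.

## A Complements to Section 3

### A.1 Timing systems

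A *timing system* $S$ consists of:

- an arena $B$ with players $0,\dots,m$, where $m\ge2$ is even;
- distinct initial vertices $\iota_1,\dots,\iota_r$;
- sets of vertices $Q_0$ and $P_t,Q_t$ for $1\le t\le s$.

A profile $\alpha=(\alpha_0,\dots,\alpha_m)$ of $B$ produces one play from each initial vertex. Let $\mathrm{date}(P)$ be the least position at which one of these plays is in $P$, or $+\infty$ if there is none. *Test $0$* passes if $\mathrm{date}(Q_0)<+\infty$. *Test $t\ge1$* passes if $\mathrm{date}(Q_t)\le\mathrm{date}(P_t)$.

Let $W_m(\alpha_0,\dots,\alpha_m)$ mean that all tests pass. For $j<m$, let $W_j(\alpha_0,\dots,\alpha_j)$ mean that no $\alpha_{j+1}$ satisfies $W_{j+1}(\alpha_0,\dots,\alpha_{j+1})$. The system is *true* if some $\alpha_0$ satisfies $W_0$, that is, if

$$\exists\alpha_0\,\forall\alpha_1\cdots\forall\alpha_{m-1}\,\exists\alpha_m:\ \text{all tests pass.}$$

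### A.2 From arithmetic to timing systems

We use the normal form for the analytical hierarchy [15, Chapter 16]. Every sentence of second-order arithmetic is effectively equivalent to a $\Sigma^1_n$ sentence for some odd $n$. From the latter, one can compute a deterministic oracle machine $\mathcal M$ such that the sentence is equivalent to

$$\exists X_0\,\forall X_1\cdots\exists X_{n-1}\ \forall x:\ \mathcal M\text{ halts on input }x\text{ with oracle }X.\tag{1}$$

Here $X_j\subseteq\mathbb N$ and $X=\{ny+j\mid j<n,\ y\in X_j\}$.

We may assume that $\mathcal M$ is a machine with three counters. The first receives the input and holds the oracle queries, and the other two simulate the work space [13]. A configuration is a tuple $a\in\mathbb N^4$ that lists the three counters and the instruction number.

**Lemma 3.** *From $n$ and $\mathcal M$, one can compute a timing system with $m=n+1$ and $s=26$ that is true if and only if (1) holds.*

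*Proof.* The arena has five disjoint components, each with its own initial vertex. The first four contain 13 distinguished vertices, called *probes*.

*Input.* A vertex of player $n$ has a loop and an edge to a sink, which is a probe. Looping $x$ times gives the date $x+1$. Looping forever gives $+\infty$.

*Oracle.* Player $m$ owns a cycle with vertices numbered $0,\dots,n-1$, and starts at $0$. From vertex $j$ he may exit to a vertex of player $j$, who chooses one of two sinks, *in* or *out*. Both are probes. Exiting after $u$ steps asks whether $u\in X$, and the answer has date $u+2$. Thus the strategies of player $j<n$ are exactly the sets $X_j$.

*Two tables.* Each table is a path $e_0e_1e_2e_3e_4$. The vertices $e_0,\dots,e_3$ carry loops and belong to player $m$, whose numbers of iterations form a tuple of $\mathbb N^4$. The vertex $e_4$ belongs to player $n$, who chooses a sink *yes* or *no*. The probes are $e_1,e_2,e_3$, *yes* and *no*. Call the two tuples $a$ and $a'$. The strategy of player $n$ in the tables is an arbitrary pair of sets $R,R'\subseteq\mathbb N^4$.

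The 13 dates *show an error* if the input date is $+\infty$, or if one of the following holds:

- (E1) $a$ is the initial configuration on input $x$, and $a\notin R$;
- (E2) $a\in R$ and $a$ is halting;
- (E3) $a\in R$, the query $u$ is the first counter of $a$, the tuple $a'$ is the successor of $a$ given the answer to $u$, and $a'\notin R'$;
- (E4) $a=a'$, $a'\in R'$ and $a\notin R$.

Each condition requires that the components it mentions reach a sink.

Fix $X$ and $x$. If $\mathcal M$ does not halt, let both $R$ and $R'$ be the set of configurations of its run. Then player $m$ cannot show an error. Conversely, suppose that he cannot show an error. By (E1), (E3) and (E4) the whole run lies in $R$, and by (E2) it does not halt. So player $m$ can show an error against every strategy of player $n$ if and only if $\mathcal M$ halts on every input.

*Certificate.* Up to constants, the dates in a table are the partial sums of its tuple. A step of $\mathcal M$ changes these sums by bounded amounts. Hence showing an error is a Boolean combination of conditions $\delta=+\infty$, $\delta=\gamma$ and $\delta=\delta'+\gamma$, where $\delta,\delta'$ are dates and $\gamma$ is a constant.

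Consider finite words whose letters are sets of probes and in which each probe occurs at most once. Such a word encodes 13 dates: the position of each probe, counted from 1, or $+\infty$ if the probe is absent. The words that encode an error are recognized by a finite automaton, which we can compute.

The fifth component belongs to player $m$ and lets him spell a word. Its vertices are pairs (state, last letter), starting from the initial state with the empty letter. Its edges follow the transitions. Vertices with an accepting state have an extra edge to a sink, which forms $Q_0$.

For each probe, take the set of certificate vertices whose letter contains it. Two tests require that this set and the probe have the same date. Then player $m$ can pass test 0 and these 26 tests exactly when he can show an error. ∎

### A.3 From timing systems to games

Fix a timing system $S$ and put $P_0=\{\iota_1\}$. The players of the game $\mathcal G_S$ are $0,\dots,m$, a *pilot* $z$, a *warden* $w$, and *testers* $p_0,\dots,p_s$. Put

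$$T=\{z,w,p_0,\dots,p_s\},\qquad C_j=\{j,\dots,m\}\cup T.$$

In particular $C_0=\Pi$. A *gate* is a vertex with two successors, which its owner either *opens* or *closes*. Vertices with no stated owner belong to $z$.

*The corridor.* The game starts with a path of gates, divided into stages $0,\dots,m$. Stage $j<m$ has one gate for each player of $C_{j+1}$. Stage $m$ has one gate for $z$ and one for $w$. The first gate $v_0$ belongs to $z$.

Opening a gate moves the token forward. Closing a gate of stage $j$ leads, by a forced path, to a sink $o_j$ that is reached at time exactly $L-j$. Here $L$ is any sufficiently large constant.

*The body.* Each vertex $u$ of $B$ keeps its owner and receives a new predecessor $\hat u$ owned by $z$. Every edge $(u,v)$ of $B$ becomes $(u,\hat v)$. After the corridor, $z$ chooses one of $\hat\iota_1,\dots,\hat\iota_r$.

*The gadgets.* For each $t\in\{0,\dots,s\}$, the pilot has the following additional moves.

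```
u ∈ P_t :  û → claim gate of p_t → · → · → claim_t
u ∈ Q_t :  û → reply gate of p_t → choice of z → reply_t or bribe_t
```

The vertices $\mathrm{claim}_t$, $\mathrm{reply}_t$ and $\mathrm{bribe}_t$ are sinks. Closing a claim gate or a reply gate leads to a sink $\bot$.

*The targets.* For $0\le j\le m$ and $1\le t\le s$:

$$F_j=\{o_0,\dots,o_j\},\qquad F_z=\emptyset,\qquad F_w=\{\mathrm{claim}_0,\mathrm{bribe}_0,\dots,\mathrm{bribe}_s\},$$

$$F_{p_0}=\{\mathrm{reply}_0\},\qquad F_{p_t}=\{\mathrm{claim}_t,\mathrm{reply}_t\}.$$

The histories ending in a vertex of $B$ correspond bijectively to the histories of $B$. So a profile $\sigma$ induces a profile $\alpha(\sigma)$ of $B$, which the players of $T$ cannot change.

Suppose that the corridor is open. For a constant $H$, the earliest times at which $z$ and $p_t$ can reach the sinks of test $t$ are

$$H+2\,\mathrm{date}(P_t)+4\ \text{ for }\mathrm{claim}_t,\qquad H+2\,\mathrm{date}(Q_t)+3\ \text{ for }\mathrm{reply}_t\text{ and }\mathrm{bribe}_t.\tag{2}$$

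We use two observations.

**(O1)** In any game, a $J$-deviation that minimizes the cost of every member of $J$ among all $J$-deviations is $J$-stable. Indeed, no subcoalition can gain.

**(O2)** In $\mathcal G_S$ with weak domination, if $\tau$ is $C$-stable and $\{z,p\}\subsetneq C$, then no $\{z,p\}$-deviation of $\tau$ lowers the cost of $p$. Otherwise, since the cost of $z$ is constant, a deviation that is best for $p$ would be an objection by (O1).

A profile is *$j$-closed* if it opens the gates of stages $0,\dots,j-1$ and closes all other gates after every history. Its outcome ends in $o_j$.

**Lemma 4.** *Consider weak domination. Let $0\le j\le m$, let $\sigma$ be a profile, and let $\alpha=\alpha(\sigma)$.*

- *(a) If $\sigma$ is $C_j$-stable and its outcome ends in $o_j$, then $W_j(\alpha_0,\dots,\alpha_j)$ holds.*
- *(b) If $\sigma$ is $j$-closed and $W_j(\alpha_0,\dots,\alpha_j)$ holds, then $\sigma$ is $C_j$-stable.*

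*Proof.* We proceed by downward induction on $j$.

*(a) for $j=m$.* Under $\sigma$, the stages before $m$ are open and every player of $T$ pays $+\infty$. By (O2),

$$\text{no }\{z,w\}\text{-deviation of }\sigma\text{ reaches }F_w.\tag{3}$$

Suppose that test $t$ fails. Then $\mathrm{date}(P_t)$ is finite. Let $J=\{z,w,p_t\}$. Let $\tau$ be a $J$-deviation that reaches $\mathrm{claim}_t$ as early as possible and differs from $\sigma$ only along its outcome. The strategy of $p_t$ changes at most at the claim gate. Either $w$ or $p_t$ now has a finite cost, so $\mathrm{Cost}(\tau)\prec_J\mathrm{Cost}(\sigma)$. We show that $\tau$ is $J$-stable, which contradicts the $C_m$-stability of $\sigma$.

A play through the gadget of another test is consistent with $\sigma_{p_t}$. By (3), no $J$-deviation reaches $F_w$ in this way.

- Let $t=0$. The sinks $\mathrm{reply}_0$ and $\mathrm{bribe}_0$ are out of reach of $J$. So $\tau$ is optimal for all three members, and (O1) applies.
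- Let $t\ge1$. By (2), $\tau$ is optimal for $p_t$ among $J$-deviations. An objection of $K\subsetneq J$ must therefore make $w$ gain, so it ends in $\mathrm{bribe}_t$. There $p_t$ loses, hence $p_t\notin K$. This play avoids the claim gate, so it is consistent with $\sigma_{p_t}$. This contradicts (3).

*(b) for $j=m$.* Suppose that $J\subsetneq C_m$ has an objection $\tau$ to $\mathrm{Cost}(\sigma)$. Player $m$ already has his least possible cost, so a player of $T$ gains. Hence $\tau$ ends in one of the three sinks of some test $t$. There player $m$ loses, so $J\subseteq T$ and $\alpha(\tau)=\alpha$. The gates that had to be opened give $\{z,w,p_t\}\subseteq J$.

Each of the three sinks contradicts (O2) for the $J$-stable profile $\tau$.

- From $\mathrm{reply}_t$, the pilot can switch to $\mathrm{bribe}_t$, which lowers the cost of $w$.
- From $\mathrm{bribe}_t$, he can switch to $\mathrm{reply}_t$, which lowers the cost of $p_t$.
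- From $\mathrm{claim}_t$, the pair $\{z,p_t\}$ can move to $\mathrm{reply}_t$, because test $t$ passes. For $t=0$ this makes the cost of $p_0$ finite. For $t\ge1$ the earliest reply lowers the cost of $p_t$, by (2).

*(a) for $j<m$.* Suppose that some $\alpha'_{j+1}$ satisfies $W_{j+1}(\alpha_0,\dots,\alpha_j,\alpha'_{j+1})$. The stages before $j$ are open under $\sigma$, and all other gates belong to $C_{j+1}$. So $\sigma$ has a $(j+1)$-closed $C_{j+1}$-deviation in which player $j+1$ uses $\alpha'_{j+1}$. It is $C_{j+1}$-stable by (b) for $j+1$. Passing from $o_j$ to $o_{j+1}$ is an improvement for $C_{j+1}$. We obtain an objection, a contradiction.

*(b) for $j<m$.* Suppose that $J\subsetneq C_j$ has an objection $\tau$ to $\mathrm{Cost}(\sigma)$. No member of $C_j$ gains at $o_0,\dots,o_j$, so $\tau$ opens every gate of stage $j$. Thus $C_{j+1}\subseteq J\subsetneq C_j$, which forces $J=C_{j+1}$. Player $j+1$ must keep a finite cost, so $\tau$ ends in $o_{j+1}$. By (a) for $j+1$, his strategy in $\tau$ satisfies $W_{j+1}$ together with $\alpha_0,\dots,\alpha_j$. This contradicts $W_j$. ∎

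### A.4 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Take $\mathcal G_S$ for the system $S$ of Lemma 3. It has $(n+2)+2+27=n+31$ players.

If $S$ is true, Lemma 4(b) with $j=0$ gives a $\Pi$-stable profile, and Remark 1 gives a CPNE.

Conversely, let $\sigma$ be $\Pi$-stable. The pilot can reach $o_0$ by closing $v_0$, and $F_0=\{o_0\}$. By (O2) applied to $\{z,0\}$, the outcome of $\sigma$ ends in $o_0$. By Lemma 4(a), $S$ is true.

Finally, all plays that give player 0 a finite cost have the same cost vector. This vector is therefore Pareto optimal. ∎

*Proof of Corollary 1.* For the first item take $n=1$. On input $\langle e,k\rangle$, the machine $\mathcal M$ asks whether $e\in X$. If so, it halts if and only if the $e$-th Turing machine halts. If not, it halts if and only if that machine is still running after $k$ steps. The only witness for (1) is the halting set. By the preceding proof, the strategy of player 0 in any CPNE computes this set.

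For the second item, the constructible sets of integers form a $\Sigma^1_2$ class [11, Chapter 25]. So the existence of a non-constructible one is a $\Sigma^1_3$ sentence. By the theorems of Gödel and Cohen [11, Chapters 13 and 14], this sentence is independent of ZFC if ZFC is consistent. The proof of Theorem 1 for $n=3$ is carried out in ZFC. ∎

## B Complements to Section 4.2

*Proof of Lemma 1.* We use induction on $|C|$. If $|C|=1$, both assertions are false.

$1\Rightarrow2$. Let $\tau'$ be an objection of $J\subsetneq C$ to $c$ at $\tau$, and put $v=\tau'(h)$. Then $v=\tau(h)$ or $i\in J$. The profile $\tau'$ defends its own cost for $J$. By the induction hypothesis for $J$, no $K\subsetneq J$ has an objection to this cost at $\tau'|_{hv}$. Since $\tau'|_{hv}$ has the same outcome as $\tau'$, it is $J$-stable. It is thus an objection to $c$ at $\tau|_{hv}$.

$2\Rightarrow1$. Choose $v$ and $J$ as in assertion 2, with $|J|$ minimal. Let $\tau'$ be the objection and $d$ its cost. Define $\tau''$ at $h$ as follows: it moves to $v$, follows $\tau'$ after $hv$, and follows $\tau$ elsewhere. This is a $J$-deviation of $\tau$ of cost $d$. It remains to show that it is $J$-stable.

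Suppose not. By the induction hypothesis, some $K\subsetneq J$ has an objection to $d$ at some $\tau''|_{hu}$, with $u=v$ or $i\in K$. The case $u=v$ contradicts the $J$-stability of $\tau'$. So $i\in K$ and $\tau''|_{hu}=\tau|_{hu}$. Since $d\le c$ on $K$, this is also an objection to $c$. This contradicts the minimality of $J$. ∎

Applying Lemma 1 along the outcome gives the following fact.

**(R)** If $\tau$ is a $C$-stable profile at $h$ and $g\sqsupseteq h$ is a prefix of its outcome, then $\tau|_g$ is $C$-stable.

*Proof of Theorem 2.* By (R), the outcome of a $C$-stable $C$-deviation is consistent.

Conversely, let $\rho$ be $(\sigma,C)$-consistent, with cost $c$. For each prefix $g\sqsupseteq h$ of $\rho$, choose a $C$-deviation $\tau^g$ of $\sigma|_g$ that defends $c$ for $C$. Let $\tau$ follow $\rho$, and let it follow $\tau^g$ in every subtree that leaves $\rho$ at $g$. Then $\tau$ is a $C$-deviation of $\sigma$ with outcome $\rho$.

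Suppose that $J\subsetneq C$ has an objection $\tau'$ to $c$ at $\tau$. Its cost differs from $c$, so its outcome leaves $\rho$ at some $g$, towards some $gv$. The owner of $g$ belongs to $J$. By (R), $\tau'|_{gv}$ is an objection to $c$ at $\tau|_{gv}=\tau^g|_{gv}$. By Lemma 1, $\tau^g$ does not defend $c$ for $C$, a contradiction. ∎

## C Complements to Section 4.3

### C.1 Proofs of Corollary 2 and Lemma 2

*Proof of Corollary 2.* The outcome $\rho$ of the deviation is $(\sigma,C)$-consistent. Let $\ell$ be its largest finite cost; if there is none, there is nothing to prove.

Suppose that two prefixes shorter than $\ell$ have the same last vertex, the same set $\mathrm{Visit}$ and the same memory state. Delete the cycle between them. The players outside $C$ still follow $\sigma$. Each prefix of the new play corresponds to a prefix of $\rho$ with the same three data and with remaining costs at least as large. By shift invariance and downward closure, the new play is consistent.

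Each deletion decreases $\ell$, so the process stops. The set $\mathrm{Visit}$ takes at most $|\Pi|$ values before time $\ell$, so at the end $\ell\le|\Pi||V|M$. Theorem 2 concludes. ∎

*Proof of Lemma 2.* We use induction on $|J|$. For a $J$-deviation $\tau$, the condition $\mathrm{Cost}(\tau)\prec_Jc$ can be read on the first $n$ steps of the outcome. If it holds, these steps determine $\mathrm{Cost}(\tau)$ on $J$, where it is at most $n$. By induction, the $J$-stability of $\tau$ is then computable from its moves at histories shorter than $n$. There are finitely many choices for these moves. ∎

### C.2 Proof of Proposition 1

In this subsection domination is strict. An objection then has finite cost for each member of the objecting coalition. Hence

$$\text{every objection to }c\text{ is an objection to }c\wedge n\text{ for all large }n.\tag{4}$$

This property fails for weak domination.

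**Lemma 5.** *Fix a profile $\sigma$ and a history $g$.*

1. *If $d\notin\Lambda^\sigma_C(g)$, then $d\wedge n\notin\Lambda^\sigma_C(g)$ for all large $n$.*
2. *There is an integer $N(g)$ with the following property. If $\sigma'$ agrees with $\sigma$ on all histories that extend $g$ and are shorter than $N(g)$, then $\Lambda^{\sigma'}_C(g)\subseteq\Lambda^\sigma_C(g)$ for every $C$.*

*Proof.* For the first item, (4) shows that each $C$-deviation of $\sigma|_g$ fails to defend $d\wedge n$ for some $n$. This failure persists for larger $n$. By Lemma 2, it depends only on the moves at histories shorter than $n$. König's lemma gives one $n$ that works for all deviations.

For the second item, the first shows that the complement of $\Lambda^\sigma_C(g)$ is the upward closure of a subset of $\mathbb N^\Pi$. By Dickson's lemma, this subset can be taken finite. Let $N(g)$ bound all entries of these vectors, over all $C$. By Lemma 2, these vectors also lie outside $\Lambda^{\sigma'}_C(g)$. ∎

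Let $\sigma$ be $\Pi$-stable with cost $c$, and let $n_0$ bound the finite entries of $c$.

Given a profile $\tau$ at a history $b$, a *threat of $C$ against $\tau$* is a $(\tau,C)$-consistent play of cost $\prec_Cc$. By Theorem 2, threats are exactly the outcomes of objections to $c$.

A *task* is a pair $(b,\mathcal C)$, where $\mathcal C$ is a set of coalitions none of which has a threat against $\sigma|_b$. The *initial task* consists of $v_0$ and all proper coalitions.

**Step 1: the piece of a task.** Fix a task $(b,\mathcal C)$. All histories and prefixes in Steps 1 and 2 extend $b$.

For a history $h$, define vectors $\mathrm{lo}(h)$ and $\mathrm{hi}(h)$. On $\mathrm{Visit}(h)$ both give the costs already incurred. Their other entries are $|h|$ and $+\infty$ respectively. The cost of every play extending $h$ lies between them.

A coalition $C\in\mathcal C$ is *alive* at $h$ if

- the players outside $C$ follow $\sigma$ from $b$ to $h$,
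- $\mathrm{lo}(h)\prec_Cc$, and
- $\mathrm{lo}(h)\in\Lambda^\sigma_C(g)$ for every proper prefix $g$ of $h$.

The set $\mathcal A(h)$ of alive coalitions can only shrink when $h$ is extended. A history $g$ is *critical* if $\mathrm{hi}(g)\notin\Lambda^\sigma_C(g)$ for some $C\in\mathcal A(g)$. A history $h$ is *clean* if $|h|>\max(|b|,n_0)$ and

- (C1) $\mathrm{hi}(h)\in\Lambda^\sigma_C(g)$ for every $C\in\mathcal A(h)$ and every proper prefix $g$ of $h$;
- (C2) $|h|\ge N(g)$ for every critical prefix $g$ of $h$.

Every play $\rho$ extending $b$ has a clean prefix. To see this, note that for all long prefixes $h$, the set $\mathcal A(h)$ is a fixed set $\mathcal A$, and

$$\mathrm{hi}(h)=\mathrm{Cost}(\rho),\qquad \mathrm{lo}(h)=\mathrm{Cost}(\rho)\wedge|h|.$$

By Lemma 5(1), $\mathrm{Cost}(\rho)\in\Lambda^\sigma_C(g)$ for every $C\in\mathcal A$ and every prefix $g$ of $\rho$. So long prefixes satisfy (C1) and are not critical. There are thus finitely many critical prefixes, and (C2) eventually holds as well.

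Call a history *inner* if none of its prefixes, itself included, is clean. Call it a *leaf* if it is clean and none of its proper prefixes is. By König's lemma, the inner histories and the leaves form a finite tree. This tree, with the moves of $\sigma$ at its inner histories, is the *piece* of the task.

**Step 2: two properties of pieces.**

*Claim A. If $h$ is a leaf, then $(h,\mathcal A(h))$ is a task.*

A threat of $C\in\mathcal A(h)$ against $\sigma|_h$ would have cost at most $\mathrm{hi}(h)$. By (C1), and since $C$ is alive at $h$, it would also be a threat against $\sigma|_b$. This is impossible.

*Claim B. Let $\tau$ be a profile at $b$ that agrees with $\sigma$ on inner histories. If $\rho$ is a threat of $C\in\mathcal C$ against $\tau$, then $C$ is alive at the leaf $h$ of $\rho$.*

We proceed by induction along the prefixes $g$ of $h$. Assume that $\mathrm{Cost}(\rho)\in\Lambda^\sigma_C(g')$ for all proper prefixes $g'$ of $g$. Since $\mathrm{lo}(g)\le\mathrm{Cost}(\rho)\prec_Cc$ and $\tau$ agrees with $\sigma$ before $g$, the coalition $C$ is alive at $g$. If $g=h$ we are done. Otherwise $g$ is inner, and we must show that $\mathrm{Cost}(\rho)\in\Lambda^\sigma_C(g)$.

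- If $g$ is not critical, then $\mathrm{Cost}(\rho)\le\mathrm{hi}(g)\in\Lambda^\sigma_C(g)$.
- If $g$ is critical, then by (C2) every history that extends $g$ and is shorter than $N(g)$ is inner. Lemma 5(2) gives $\mathrm{Cost}(\rho)\in\Lambda^\tau_C(g)\subseteq\Lambda^\sigma_C(g)$.

**Step 3: gluing.** A task $(b,\mathcal C)$ is *late* if $|b|>n_0$ and $\mathrm{lo}(b)\prec_Cc$ for all $C\in\mathcal C$. The tasks of Claim A are late.

In a late task, $c_i=+\infty$ for every $C\in\mathcal C$ and every $i\in C\setminus\mathrm{Visit}(b)$. So a play extending $b$ has cost $\prec_Cc$ exactly when it visits the target sets of all members of $C$.

The *type* of a late task consists of the last vertex of $b$, the set $\mathrm{Visit}(b)$ and the set $\mathcal C$. By shift invariance, if a profile and a play are transported between two late tasks of the same type, a threat of $C\in\mathcal C$ remains a threat. There are finitely many types. Choose one representative task for each type that occurs.

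The profile $\sigma'$ first plays the piece of the initial task. Whenever it reaches a leaf $h$ of the current piece, it starts the piece of the representative of $(h,\mathcal A(h))$. It only has to remember its position in the current piece, so it has finite memory. It agrees with $\sigma$ up to length $n_0$, so $\mathrm{Cost}(\sigma')\le c$.

Suppose that a proper coalition $C$ has a threat against $\sigma'$. By Claim B, $C$ is alive at the leaf of this threat. After transport, we get a threat of $C$ at the next representative task, and $C$ belongs to that task. This argument can be repeated indefinitely, and each piece consumes at least one edge.

All members of $C$ have finite cost along the threat. So we eventually reach a late task $(b,\mathcal C)$ with $C\in\mathcal C$ and $C\subseteq\mathrm{Visit}(b)$. The costs of $C$ are then fixed after $b$, so $\sigma|_b$ is $C$-stable and has cost $\prec_Cc$. Its outcome is a threat against $\sigma|_b$, contrary to the definition of a task.

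Hence $\sigma'$ defends $c$ for $\Pi$. It therefore defends $\mathrm{Cost}(\sigma')\le c$, so it is $\Pi$-stable. ∎

## D Complements to Section 4.5

### D.1 Proof of Theorem 3(1) and Theorem 4

Domination is strict. By Remark 1, Problem 1 asks for a $\Pi$-stable profile of cost at most $y$.

*Positive instances are semi-decidable.* By Proposition 1, it suffices to enumerate finite-memory profiles. If $\sigma$ has memory $M$, its outcome is a lasso and its cost $c$ is computable. By Corollary 2, a coalition has an objection to $c$ if and only if it has one to $c\wedge(|\Pi||V|M+1)$. Lemma 2 decides this.

*Negative instances are semi-decidable.* Say that $\sigma$ *fails at depth $n$* if $\mathrm{Cost}(\sigma)\wedge n\not\le y$, or if $\sigma$ does not defend $\mathrm{Cost}(\sigma)\wedge n$ for $\Pi$. Failure persists at larger depths. By Lemma 2, it is computable from the moves at histories shorter than $n$.

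By (4), a profile fails at some depth if and only if it is not a $\Pi$-stable profile of cost at most $y$. By König's lemma, the instance is negative if and only if all profiles fail at a common depth.

So Problem 1 is decidable. By Corollary 2, the minimal costs of $\Pi$-stable profiles lie in $\{0,\dots,|\Pi||V|,+\infty\}^\Pi$. We compute them by solving Problem 1 for every vector of this set. By Remark 1, Problems 2 and 3 only require testing these minimal costs. Pareto optimality is decidable, since after removing cycles it suffices to compare with lassoes of length at most $(|\Pi|+1)|V|$ [5].

For Theorem 4, apply Proposition 1 to a witness whose cost is minimal among $\Pi$-stable profiles. The resulting finite-memory profile has the same cost, so it is a CPNE. ∎

### D.2 Proof of Theorem 3(2)

In the games of Theorem 1, the existence problem coincides with Problem 1 for infinite thresholds, with Problem 2 for $(k,c)=(0,0)$, and with Problem 3. This gives all the lower bounds.

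For the upper bounds, code profiles by sets of integers. Comparisons of costs and the requirements of the three problems are arithmetical. By induction on $|C|$, $C$-stability is a $\Pi^1_{|C|-1}$ property. By Remark 1, each instance with $k$ players translates effectively into a $\Sigma^1_k$ sentence. ∎

### D.3 Proof of Theorem 3(3)

**Membership.** By Remark 1 and Corollary 2, we look for a $\Pi$-stable profile whose costs are all at most $n=|\Pi||V|$. By Lemma 2, only the moves at the exponentially many histories shorter than $n$ matter.

An alternating machine guesses these moves. It then universally chooses an improving deviation of a proper coalition, existentially chooses one of a proper subcoalition, and so on. A side with no available choice loses. There are at most $|\Pi|$ alternations.

**Hardness.** Consider sentences made of alternating quantifiers over Boolean functions, followed by universal quantifiers over Boolean variables and a propositional formula. Require that each function is always applied to the same tuple of variables. Truth of such sentences is AEXP(poly)-complete [10, Theorem 3.11].

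This class is closed under complement. By negating, adding auxiliary variables and inserting empty blocks, we may assume the form

$$\exists\vec f_0\,\forall\vec f_1\cdots\forall\vec f_{m-1}\ \exists x_1\cdots\exists x_q\ \psi.$$

Here $m$ is even, and $\psi$ is a 3-CNF over $x_1,\dots,x_q$ and the function values, which we name $x_{q+1},\dots,x_{q'}$.

*The timing system.* There is one component for each clause and one for each function. Each has positions $0,\dots,q'$, followed by a sink. If a component involves $x_i$, each of its vertices at position $i$ displays a value of $x_i$.

- In a clause component, player $m$ chooses among disjoint paths, one for each satisfying assignment of the variables of the clause.
- The component of a function with value $x_e$ has two vertices at position $e$ and at the positions of the arguments, and one vertex elsewhere. Consecutive positions are completely connected. Position $e-1$ belongs to the player who quantifies the function, and all other positions belong to player $m$.

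Thus the strategies of player $j<m$ are exactly the interpretations of $\vec f_j$.

For every $x_i$, every truth value and every ordered pair of components involving $x_i$, add a test. Its two sets are the vertices displaying this value of $x_i$ in the two components. These tests all pass exactly when the components agree. Put $Q_0=\{\iota_1\}$, so that test 0 always passes. The system is true if and only if the sentence is.

*The game.* Use the arena of Section A.3, without $p_0$ and without the gadgets of test 0. Choose a polynomial $L$ such that claims, replies and bribes can only be entered before time $L-m$. Keep $F_0,\dots,F_m$. With $O=\{o_0,\dots,o_m\}$, the other target sets become:

- $F_z$: the set $O$ and all claims, replies and bribes;
- $F_w$: the set $O$ and all claims and bribes;
- $F_{p_t}=O\cup\{\mathrm{claim}_t,\mathrm{reply}_t\}$.

We show that Lemma 4 holds in this game for both dominations. The steps for $j<m$ are unchanged, since every member of $C_{j+1}$ now gains strictly from $o_j$ to $o_{j+1}$. It remains to treat $j=m$.

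*(a)* Let $\sigma$ end in $o_m$, and suppose that test $t$ fails. We exhibit an objection.

Assume first that some $\{z,w\}$-deviation reaches a claim, a reply or a bribe. Take one that does so earliest, replacing a reply by the corresponding bribe. It is optimal for both players and both gain, so it is an objection by (O1).

Otherwise, among these sinks, $\{z,w,p_t\}$ can reach only those of test $t$. By (2), the earliest $\mathrm{claim}_t$ is optimal for all three players. It is again an objection by (O1).

*(b)* Let $\sigma$ be $m$-closed, let all tests pass, and let $\tau$ be an objection of $J\subsetneq C_m$. As in Lemma 4, $\tau$ ends in a sink of some test $t$, and $\{z,w,p_t\}\subseteq J\subseteq T$. Every member of $J$ must keep a finite cost. So this sink is $\mathrm{claim}_t$ and $J=\{z,w,p_t\}$.

In particular, the gadget gates of the other testers are still closed. By (2), $z$ and $p_t$ can reach $\mathrm{reply}_t$ strictly earlier, and the earliest such reply is optimal for both. By (O1), this contradicts the $J$-stability of $\tau$.

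Finally, a play visits every target set if and only if it ends in $o_0$. By Lemma 4 with $j=0$ and Remark 1, Problem 4 has a positive answer if and only if the sentence is true. The construction takes polynomial time. ∎
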